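# AN ERGODIC THEOREM FOR THE HYBRID ITERATION METHOD WITHOUT A COMMON SOLUTION: LOCAL EQUILIBRIUM PROBLEMS AND NILPOTENT GROUP ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the hybrid iteration of Shen and Huang does when its equilibrium problem and fixed point problems have no common solution. We consider functions on a probability space with values in a compact convex subset of $\mathbb R^d$, pointwise equilibrium problems, periodic parameters and summable hybrid terms. The asymptotically nonexpansive mappings have the form $T_ix=R_i\circ x\circ S_i$, where the $S_i$ preserve the measure and generate a virtually nilpotent group. The iterates need not approach a cycle. Nevertheless, their Cesàro means at each position of the cycle converge strongly if either the powers of each $R_i$ approach a metric projection summably (for example, $R_i=I$) or the equilibrium operator is strongly monotone. The first case needs no contraction hypothesis, and its proof uses the nilpotent Szemerédi theorem. The conclusion fails for suitable actions of every finitely generated solvable group that is not virtually nilpotent.

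**Keywords** generalized equilibrium problem; asymptotically nonexpansive mapping; hybrid iteration method; inconsistent problem; nonlinear ergodic theorem; multiple recurrence

**2020 Mathematics Subject Classification** 47H25; 47J26; 37A30

## 1 Introduction

Consider a closed convex subset $C$ of a real Hilbert space $H$, a monotone bifunction $G$ on $C\times C$ and an $\alpha$-inverse-strongly monotone operator $A$. The generalized equilibrium problem has the solution set
$$GEP(G)=\{x\in C: G(x,y)+\langle Ax,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$

In 2017, Shen and Huang [1] combined this problem with asymptotically nonexpansive mappings $T_1,\dots,T_N:C\to C$ through the scheme
$$\begin{cases}G(u_n,y)+\langle Ax_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm] x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[T_{i(n)}^{k(n)}u_n-\lambda_n\mu f(T_{i(n)}^{k(n)}u_n)\big].\end{cases}\tag{1.1}$$
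Here $u_n\in C$, $f$ is Lipschitzian, $\mu>0$, and $n=(k(n)-1)N+i(n)$ with $1\le i(n)\le N$. Their convergence theorems assume that $\Omega=\bigcap_iF(T_i)\cap GEP(G)$ is nonempty. What remains true when $\Omega$ is empty?

For periodic algorithms this question has a classical answer. In 1967, Gubin, Polyak and Raik [2] showed that cyclic projections onto closed convex sets, one of which is bounded, converge weakly to a cycle; see [3,4] for later work. In 1975, Baillon [5] proved that the Cesàro means of a bounded orbit of one nonexpansive mapping converge weakly. These results do not apply to (1.1), whose exponents grow.

In fact there may be no limit cycle. Take $N=1$, $G=0$, $Ax=x-b$ with $b\in C$, $r_n=1$, $\alpha_n=1/2$ and $\lambda_n=0$. Then $2x_{n+1}-x_n=T_1^nb$, which need not converge even for a plane rotation. So we ask for a cycle in the mean.

For affine data, expanding (1.1) produces products of powers separated by fixed operators. Their means are the entangled ergodic averages studied in [6], which can diverge. When the powers come from measure-preserving transformations and the fixed operators are multiplications, they become multiple ergodic averages. Convergence of the latter was proved by Host and Kra [7] for one transformation, by Tao [8] for commuting transformations, and by Walsh [9] for nilpotent groups.

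All these theorems concern a fixed number of factors. The iterate $x_n$ depends nonlinearly on its entire past, and a merely monotone problem need not forget that past. A set of times of density zero could therefore move the iterates back and forth along a continuum of limiting regimes.

Our purpose is to prove an ergodic theorem for (1.1) in this situation, for the local data of Definition 2.1 and virtually nilpotent groups. The main point is that Leibman's multiple recurrence theorem [10] excludes such a drift: a pattern of the data that occurs once must recur with positive frequency. We also show that the hypothesis on the group is exact among finitely generated solvable groups, and that no such theorem holds for general data.

## 2 Preliminaries

Let $(X,\mathbb P)$ be a probability space and $B\subset\mathbb R^d$ a nonempty compact convex set. From now on,
$$H=L^2(X;\mathbb R^d),\qquad C=\{x\in H:x(\omega)\in B\text{ a.e.}\}.$$
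We write $P_K$ for the metric projection onto $K$ and put $\beta_n=1-\alpha_n$. The mapping $f:C\to H$ is Lipschitzian, hence bounded.

**Definition 2.1** The data of (1.1) are *local* if they have the following form.

(1) $G(x,y)=\int g_\omega(x(\omega),y(\omega))\,d\mathbb P$, where $g$ is bounded and measurable in $\omega$, and each $g_\omega:B\times B\to\mathbb R$ satisfies:

(A1) $g_\omega(s,s)=0$;

(A2) $g_\omega(s,t)+g_\omega(t,s)\le0$;

(A3) $g_\omega$ is continuous;

(A4) $g_\omega(s,\cdot)$ is convex.

(2) $(Ax)(\omega)=a_\omega(x(\omega))$, where $a_\omega:\mathbb R^d\to\mathbb R^d$ is measurable in $\omega$, the function $\omega\mapsto a_\omega(0)$ belongs to $H$, and
$$\langle a_\omega s-a_\omega t,s-t\rangle\ge\alpha|a_\omega s-a_\omega t|^2.$$

(3) $T_ix=R_i\circ x\circ S_i$, where $S_i$ is an invertible measure-preserving transformation of $X$ and $R_i:B\to B$ is asymptotically nonexpansive. Thus $R_i^k$ is $h_k$-Lipschitzian with $h_k\to1$, and so is $T_i^k$.

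We denote by $\Gamma$ the group generated by $S_1,\dots,S_N$. It is *virtually nilpotent* if it has a normal nilpotent subgroup $\Gamma_0$ of finite index. This is automatic when $N=1$ or the $S_i$ commute.

**Definition 2.2** A bounded sequence $\{z_k\}$ in a Hilbert space is *strongly almost convergent* to $z$ if
$$\lim_{m\to\infty}\ \sup_{l\ge0}\Big\|\frac1m\sum_{k=l+1}^{l+m}z_k-z\Big\|=0.$$

**Remark 2.1** By the Cauchy criterion, these sequences form a linear space that is closed for the seminorm
$$[z_k]=\limsup_{m\to\infty}\ \sup_{l\ge0}\Big(\frac1m\sum_{k=l+1}^{l+m}\|z_k\|^2\Big)^{1/2}\le\limsup_{k\to\infty}\|z_k\|.$$

We shall use the following inequality for a mapping $w$:
$$|ws-wt|^2+\kappa|(s-ws)-(t-wt)|^2\le|s-t|^2.\tag{2.1}$$
If two mappings satisfy it with constants $\kappa_1,\kappa_2>0$, their composition satisfies it with $\frac12\min\{\kappa_1,\kappa_2\}$.

**Lemma 2.1** *Let the data be local and $r_n=r_{i(n)}\in(0,2\alpha)$. There are $\kappa\in(0,1]$ and mappings $w_i(\omega,\cdot):\mathbb R^d\to B$, measurable in $\omega$ and satisfying* (2.1)*, such that $u_n(\omega)=w_{i(n)}(\omega,x_n(\omega))$.*

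**Proof** By [11], for each $s$ there is exactly one $u\in B$ such that $g_\omega(u,t)+r_i^{-1}\langle t-u,u-s\rangle\ge0$ for all $t\in B$, and $s\mapsto u$ satisfies (2.1) with constant $1$. This point lies in a nonempty closed set $E\subset B$ exactly when
$$\max_{u\in E}\min_{t\in B}\{g_\omega(u,t)+r_i^{-1}\langle t-u,u-s\rangle\}\ge0,$$
so it is measurable in $\omega$. Let $w_i(\omega,\cdot)$ be this resolvent composed with $I-r_ia_\omega$, which satisfies (2.1) with constant $2\alpha/r_i-1$. Integration gives the first line of (1.1), whose solution is unique by (A2). ∎

Let $\mathcal V$ be the set of $N$-tuples of self-maps of $B$ satisfying (2.1) with this $\kappa$. It is compact for uniform convergence, and the $w_i$ define a measurable map $w:X\to\mathcal V$.

**Lemma 2.2** *For $1\le j\le J$, let $\theta_j(n)=U_{j1}^n\cdots U_{jt}^n$, where all $U_{jl}$ lie in a nilpotent group of measure-preserving transformations.*

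(i) ([9]; see [12] for arbitrary Følner sequences) *For $\psi_j\in L^\infty(X)$, the sequence $\prod_j\psi_j\circ\theta_j(n)$ is strongly almost convergent in $L^2(X)$.*

(ii) ([10]) *If $\mathbb P(E)>0$, then $\liminf_m\frac1m\sum_{n=1}^m\mathbb P\big(\bigcap_j\theta_j(n)^{-1}E\big)>0$.*

A *word sequence* is a sequence $\gamma(k)=V_0U_1^kV_1\cdots U_t^kV_t$, $k\in\mathbb Z$, with all $U_l,V_l\in\Gamma$.

**Lemma 2.3** *Let $\Gamma$ be virtually nilpotent, let $\gamma_1,\dots,\gamma_J$ be word sequences and let $\psi_j\in L^\infty(X)$. Then $z_k=\prod_j\psi_j\circ\gamma_j(k)$ is strongly almost convergent. If all $\psi_j\ge0$ and $\int z_0\,d\mathbb P>0$, the limit has positive integral.*

**Proof** Let $q$ be the index of $\Gamma_0$, so that $U^q\in\Gamma_0$ for all $U\in\Gamma$. Fix $0\le s<q$. Moving the constant factors to the left by conjugation gives
$$\gamma_j(qn+s)=\gamma_j(s)\theta_j(n),\tag{2.2}$$
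with $\theta_j$ as in Lemma 2.2 for the group $\Gamma_0$. The first assertion follows by applying Lemma 2.2(i) to each residue class.

For the second, take $s=0$ and choose $\delta>0$ such that $E=\bigcap_j\{\psi_j\circ\gamma_j(0)\ge\delta\}$ has positive measure. Then $z_{qn}\ge\delta^J$ on $\bigcap_j\theta_j(n)^{-1}E$, and Lemma 2.2(ii) applies. ∎

**Lemma 2.4** *Let $\Gamma$ be virtually nilpotent and $\alpha_n=\alpha_{i(n)}\in(0,1)$. Every sequence in $H$ with*
$$d_{n+1}=\alpha_nd_n+\beta_n\,d_n\circ S_{i(n)}^{k(n)}\qquad(n\ge n_0)$$
*converges strongly to a $\Gamma$-invariant function.*

**Proof** We have
$$\|d_{n+1}\|^2=\|d_n\|^2-\alpha_n\beta_n\|d_n-d_n\circ S_{i(n)}^{k(n)}\|^2.$$
So the last norm and $\|d_{n+1}-d_n\|$ tend to $0$. Comparing two consecutive powers of each $S_i$ gives $d_n\circ S_i-d_n\to0$. Hence $d_n\circ U-d_n\to0$ for every $U\in\Gamma$.

Write $d_n=\Phi_nd_{n_0}$, where $\|\Phi_n\|\le1$. Let $\{e\}=Z_0\subset\dots\subset Z_c=\Gamma_0$ be the upper central series of $\Gamma_0$, and put $Z_{c+1}=\Gamma$. These subgroups are normal in $\Gamma$, so the space $H_j$ of $Z_j$-invariant functions is stable under $\Gamma$.

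Each $U\in Z_{j+1}$ has finitely many $\Gamma$-conjugates modulo $Z_j$. Let $M_U$ be the average of their composition operators on $H_j$. It commutes with $\Phi_n$, so
$$\Phi_n(I-M_U)d=(I-M_U)\Phi_nd\to0\qquad(d\in H_j).$$
A vector $d\in H_j$ orthogonal to $(I-M_U)H_j$ satisfies $\langle M_Ud,d\rangle=\|d\|^2$, which forces $d\circ U=d$. Thus these ranges, together with $H_{j+1}$, span a dense subspace of $H_j$. Since $\Phi_n=I$ on $H_{c+1}$, downward induction on $j$ finishes the proof. ∎

**Lemma 2.5** ([13], together with the Milnor–Wolf theorem [14,15]) *Every finitely generated solvable group that is not virtually nilpotent has a probability-preserving action, elements $U,V$ and a measurable set $E$ for which $\frac1m\sum_{k=1}^m\mathbb P(U^kE\cap V^kE)$ does not converge.*

We next absorb the growing exponents into a group action. Let $\Lambda$ be the group of permutations of $\Gamma\times\mathbb Z$ generated by
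$$\sigma(U,k)=(U,k+1),\qquad\tau_i(U,k)=(S_i^kU,k).$$
Each element has the form $(U,k)\mapsto(\gamma(k)U,k+j)$ with a word sequence $\gamma$. The same formula defines an action of $\Lambda$ on $X\times\mathbb Z$.

Let $\Pi$ be the normal subgroup on which $j=0$. It contains $\Gamma$ as the constant sequences, because $\sigma^{-1}\tau_i\sigma\tau_i^{-1}=S_i$. If $\Gamma$ is virtually nilpotent, word sequences are $q$-periodic modulo $\Gamma_0$ by (2.2). The nilpotent group $\Pi\cap\Gamma_0^{\mathbb Z}$ then has finite index in $\Pi$, so $\Pi$ is amenable.

**Definition 2.3** Fix $\alpha_i\in(0,1)$ and nonempty closed convex sets $K_i\subset B$. Let $\Lambda$ act on a set $W$, let $w:W\to\mathcal V$, and put $v_i(p,s)=P_{K_i}w_i(p,s)$. For $y:W\to B$ define
$$y^{(1)}=y,\qquad y^{(i+1)}(p)=\alpha_iy^{(i)}(p)+\beta_iv_i\big(\tau_ip,y^{(i)}(\tau_ip)\big).\tag{2.3}$$
We call $y$ a *solution* for $w$ if $y^{(N+1)}=y\circ\sigma$. On a measure space, this is required almost everywhere.

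The next lemma is an energy coupling argument of the kind used by Funaki and Spohn [16] for interface models.

**Lemma 2.6** *Suppose that $\Lambda$ preserves a probability measure on $W$, and that $y,z$ are measurable solutions for the same measurable $w$. Then $c=z-y$ is $\Lambda$-invariant, and for all $i$,*
$$z^{(i)}-y^{(i)}=c,\qquad v_i(\cdot,z^{(i)})-v_i(\cdot,y^{(i)})=c\quad\text{a.e.}$$

**Proof** Denote the two left sides by $d_i$ and $e_i$. Then $d_{i+1}=\alpha_id_i+\beta_ie_i\circ\tau_i$, and (2.1) gives
$$\|d_{i+1}\|^2\le\|d_i\|^2-\tfrac12\kappa\beta_i\|d_i-e_i\|^2-\alpha_i\beta_i\|d_i-e_i\circ\tau_i\|^2.$$
Since $d_{N+1}=d_1\circ\sigma$ has the same norm as $d_1$, we get $d_i=e_i=e_i\circ\tau_i=d_{i+1}$ for every $i$. So $c$ is fixed by $\sigma$ and by all $\tau_i$. ∎

## 3 Main Results

**Theorem 3.1** *Let the data be local, let $\Gamma$ be virtually nilpotent, and let $\{x_n\},\{u_n\}$ be generated by* (1.1) *from $x_1\in C$. The set $\Omega$ may be empty. Assume that:*

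(i) $\alpha_n=\alpha_{i(n)}\in(0,1)$ *and* $r_n=r_{i(n)}\in(0,2\alpha)$;

(ii) $\lambda_n\ge0$ *and* $\sum_n\lambda_n<\infty$;

(iii) *for each $i$ there is a nonempty closed convex set $K_i\subset B$ with* $\sum_k\max_{s\in B}|R_i^ks-P_{K_i}s|<\infty$.

*Then:*

(1) *For each $i$, the sequences $\{x_{kN+i}\}_k$ and $\{u_{kN+i}\}_k$ are strongly almost convergent.*

(2) *If $\{x_n'\}$ is obtained from another initial point, and possibly another sequence $\{\lambda_n'\}$ satisfying* (ii)*, then $x_n-x_n'$ converges strongly to a $\Gamma$-invariant function.*

Condition (iii) holds when $R_i$ is the identity or a metric projection. By (2), the cycle of mean values is unique up to a common translation.

**Proof** The argument has six steps.

**Step 1** *Reduction to an unperturbed ergodic topological model.*

By Lemma 2.1, (ii) and (iii), the sequence $\{x_n\}$ satisfies
$$x_{n+1}(\omega)=\alpha_nx_n(\omega)+\beta_nv_i\big(S_i^k\omega,x_n(S_i^k\omega)\big),\qquad i=i(n),\ k=k(n),\tag{3.1}$$
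up to errors with summable norms $\varepsilon_n$. Each step of (3.1) is nonexpansive on $H$ and preserves $C$. Moreover $d(x_{n+1},C)\le\alpha_nd(x_n,C)+\varepsilon_n$, so $d(x_n,C)\to0$.

Restart (3.1) from $P_Cx_{n_0}$, where $i(n_0)=1$. The new sequence stays within $d(x_{n_0},C)+\sum_{n\ge n_0}\varepsilon_n$ of the old one, and this bound tends to $0$ as $n_0\to\infty$. By Remark 2.1 we may assume that $x_n,x_n'\in C$ satisfy (3.1) exactly for $n\ge n_0$.

Map $X$ into the compact shift space $(\mathcal V\times B\times B)^\Gamma$ by
$$\omega\mapsto\big(w(U\omega),x_{n_0}(U\omega),x'_{n_0}(U\omega)\big)_{U\in\Gamma}.$$
All later iterates factor through this equivariant map, so we may work with the image measure.

The assertions are Cauchy and asymptotic invariance conditions in $L^2$ on uniformly bounded functions. They pass from the ergodic components to the whole measure by dominated convergence. We may therefore assume that $X$ is compact metric, $\Gamma$ acts by homeomorphisms, $w$ is continuous, and $\mathbb P$ is ergodic with full support.

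Define $w(\omega,k)=w(\omega)$ and $x(\omega,k)=x_{(k-1)N+1}(\omega)$ on $X\times\mathbb Z$, giving $x$ a fixed value in $B$ for $k<k(n_0)$. By (3.1), $x$ satisfies the equation of Definition 2.3 for all $k\ge k(n_0)$.

**Step 2** *The data have a unique limit law $\nu$. It is ergodic, and its support contains every actual configuration.*

For a map $h$ from a $\Lambda$-space into a compact metric space $E$, put $\hat h(p)=(h(\rho p))_{\rho\in\Lambda}\in E^\Lambda$. This map is equivariant for the action $(\rho'\eta)(\rho)=\eta(\rho\rho')$ on $E^\Lambda$.

If $h$ is defined on $X\times\mathbb Z$, a *limit law* of $h$ is a weak* limit of a sequence of measures
$$\frac1m\sum_{k=l+1}^{l+m}\operatorname{law}\big(\hat h(\cdot,k)\big)$$
in which $m\to\infty$ and $l\ge0$ varies arbitrarily. Limit laws are $\Lambda$-invariant, since each $\tau_i$ preserves the measure on each slice and $\sigma$ only shifts the sum.

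Put $\Xi=\mathcal V^\Lambda$ and $\xi_k(\omega)=\hat w(\omega,k)$. If $\varphi(\xi)=\prod_j\varphi_j(\xi(\rho_j))$ with $\varphi_j\in C(\mathcal V)$, then $\varphi\circ\xi_k$ is a sequence of the form in Lemma 2.3. By the Stone–Weierstrass theorem,
$$\{\varphi\circ\xi_k\}\text{ is strongly almost convergent for every }\varphi\in C(\Xi).\tag{3.2}$$
In particular, $w$ has a unique limit law $\nu$.

To prove ergodicity, let $\varphi^*$ be the limit in (3.2), so that $\int\varphi^*d\mathbb P=\int\varphi\,d\nu$. Given $\varepsilon>0$, choose $m$ with
$$\Big\|\frac1m\sum_{j=1}^m\varphi\circ\xi_{k+j}-\varphi^*\Big\|<\varepsilon\qquad\text{for all }k\ge0.$$
Since $\mathbb P$ is ergodic, some finite convex combination $\sum_Uc_U\,\varphi^*\circ U$, with $U\in\Gamma$, is within $\varepsilon$ of $\int\varphi\,d\nu$. The continuous function
$$\psi=\sum_Uc_U\frac1m\sum_{j=1}^m\varphi\circ(\sigma^jU)$$
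then satisfies $\|\psi\circ\xi_k-\int\varphi\,d\nu\|<2\varepsilon$ for all $k\ge0$. Hence $\|\psi-\int\varphi\,d\nu\|_{L^2(\nu)}\le2\varepsilon$. The functions $\varphi$ and $\psi$ have the same projection onto the $\Lambda$-invariant functions, so that projection is constant. Thus $\nu$ is ergodic.

Finally, fix $\omega_0\in X$. Every neighborhood of $\xi_0(\omega_0)$ contains the support of a product $\varphi$ as above, with $\varphi_j\ge0$ and $\varphi(\xi_0(\omega_0))>0$. Since $\xi_0$ is continuous and $\mathbb P$ has full support, $\int\varphi\circ\xi_0\,d\mathbb P>0$. The second assertion of Lemma 2.3 gives $\int\varphi\,d\nu>0$. Therefore
$$\xi_0(X)\subset\operatorname{supp}\nu.\tag{3.3}$$

**Step 3** *Classification of stationary solutions.*

A *stationary solution* is a measurable solution $y$ on a standard probability space with a measure-preserving $\Lambda$-action, for data $w$ such that $\hat w$ has law $\nu$.

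Let $\mathcal Z\subset\Xi\times B^\Lambda$ consist of the pairs $(\xi,\eta)$ in which $\eta$ is a solution for $\xi$, with $\Lambda$ acting on itself by left multiplication. This set is compact and invariant. It carries every limit law of $(w,x)$, because each of its defining equations holds for all large $k$. Under such a law, $(\xi,\eta)\mapsto\eta(e)$ is a stationary solution for the data $\xi(e)$. So stationary solutions exist.

Let $Q$ denote the orthogonal projection onto the $\Lambda$-invariant functions. Since $Qy$ is the point of least norm in the closed convex hull of the orbit of $y$, it is unchanged on passing to an extension of the system.

Given two stationary solutions $y,z$, form their relatively independent joining over $(\Xi,\nu)$. Lemma 2.6 shows that $y-Qy=z-Qz$ there. The two sides are conditionally independent given $\hat w$, so both are the same function of $\hat w$. Keeping $z$ fixed, we obtain a bounded Borel function $F:\Xi\to\mathbb R^d$ such that
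$$y=F(\hat w)+Qy\qquad\text{for every stationary solution }y.$$

Regard $(\Xi,\nu)$ as a $\Lambda$-space with data $\xi\mapsto\xi(e)$, and define the compact set
$$D=\{c\in\mathbb R^d: F+c\text{ is a $B$-valued solution on }(\Xi,\nu)\}.$$
Because $\nu$ is ergodic, the invariant function $Qy$ is independent of $\hat w$. Fubini's theorem then shows that $Qy\in D$ almost everywhere. In particular $D\ne\emptyset$. After translating $F$, we may assume that $0\in D$ and
$$y-F(\hat w)\in D\quad\text{a.e., for every stationary solution }y.\tag{3.4}$$

Apply Lemma 2.6 to $F$ and $F+c$, with $c$ in a countable dense subset of $D$. By continuity, the solution $y=F$ satisfies, at almost every point $p$,
$$y^{(i)}(p)+c\in B,\qquad v_i\big(p,y^{(i)}(p)+c\big)=v_i\big(p,y^{(i)}(p)\big)+c\qquad(c\in D,\ 1\le i\le N).\tag{3.5}$$
We call a solution satisfying (3.5) *flat*.

Each level set of $s\mapsto s-v_i(p,s)$ in $B$ is convex, being the fixed point set of a nonexpansive mapping. Hence (3.5) extends to every $c$ in the convex hull of $D$, and $F+c$ is a solution for these $c$. Thus $D$ is convex.

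**Step 4** *An extension of $X$ carries a flat solution that is exact at every time.*

Let $\mathcal Z'\subset\mathcal Z$ be the compact invariant set of pairs for which (3.5) holds at every point of $\Lambda$. Its projection to $\Xi$ is compact and, by Step 3, has full $\nu$-measure. By (3.3), this projection contains $\xi_0(X)$. Consequently the compact space
$$\tilde X=\{(\omega,\eta)\in X\times B^\Lambda:(\xi_0(\omega),\eta)\in\mathcal Z'\}$$
projects onto $X$.

The group $\Pi$ acts on $X=X\times\{0\}$, and diagonally on $\tilde X$. The probability measures on $\tilde X$ that project to $\mathbb P$ form a nonempty compact convex $\Pi$-invariant set. By amenability, one of them, $\tilde{\mathbb P}$, is $\Pi$-invariant.

Let $\Lambda$ act on $\tilde X\times\mathbb Z$ by
$$\rho(\tilde\omega,k)=(\pi\tilde\omega,k'),\qquad\text{where }\rho\sigma^k=\sigma^{k'}\pi,\ \pi\in\Pi.$$
This action projects to the one on $X\times\mathbb Z$. Again $\sigma$ shifts the slices and each $\tau_i$ preserves the measure on each slice, so limit laws are invariant as before.

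Define $y((\omega,\eta),k)=\eta(\sigma^k)$. Then
$$(\hat w,\hat y)((\omega,\eta),k)=\sigma^k(\xi_0(\omega),\eta)\in\mathcal Z'.$$
So $y$ is a flat solution at every point of $\tilde X\times\mathbb Z$. We write $y_n=y^{(i(n))}(\cdot,k(n))$ and regard functions on $X$ as functions on $\tilde X$.

**Step 5** *For every continuous $\varphi:\Xi\to\mathbb R^d$,*
$$\big[y(\cdot,k)-\varphi\circ\xi_k\big]=\|F-\varphi\|_{L^2(\nu)},\qquad\big[\operatorname{dist}(x(\cdot,k)-y(\cdot,k),D)\big]=0.\tag{3.6}$$

Take any limit law of $(w,x,y)$. Its last two components give stationary solutions $x^*$ and $y^*$, and $y^*$ is flat because $\mathcal Z'$ is closed. So $y^*+c$ is a stationary solution for each $c\in D$. By (3.4), applied to a countable dense set of such $c$,
$$\big(y^*-F(\hat w)\big)+D\subset D\quad\text{a.e.}$$
No nonzero translation maps a nonempty bounded set into itself. Hence $y^*=F(\hat w)$, and (3.4) gives $x^*-y^*\in D$.

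The continuous functions $|y^*-\varphi(\hat w)|^2$ and $\operatorname{dist}(x^*-y^*,D)^2$ therefore have integrals $\|F-\varphi\|^2_{L^2(\nu)}$ and $0$ under every limit law. Weak* compactness yields (3.6).

**Step 6** *Proof of* (1) *and* (2).

Let $\varepsilon>0$. By (3.6), there is $n_1\ge n_0$ such that $d_{n_1}=P_D\circ(x_{n_1}-y_{n_1})$ satisfies $\|x_{n_1}-y_{n_1}-d_{n_1}\|<\varepsilon$. Let $\pi_n\in\Pi$ be the element by which $\tau_{i(n)}$ acts on the slice $k(n)$. It acts on $X$ as $S_{i(n)}^{k(n)}$. Put
$$d_{n+1}=\alpha_nd_n+\beta_n\,d_n\circ\pi_n\qquad(n\ge n_1).$$

All $d_n$ take values in the convex set $D$. By flatness, $y_n+d_n$ satisfies (3.1) on $\tilde X$, with $\pi_n$ in place of $S_i^k$. So does $x_n$. Since the steps are nonexpansive,
$$\|x_n-y_n-d_n\|<\varepsilon\qquad(n\ge n_1).$$

Let $\mathbb E$ be the conditional expectation from $\tilde X$ to $X$. It commutes with $\Pi$, so $\mathbb Ed_n$ satisfies the recursion of Lemma 2.4. By ergodicity, $\mathbb Ed_n$ converges strongly to a constant. We also have $\|x_n-\mathbb Ey_n-\mathbb Ed_n\|<\varepsilon$. As $\varepsilon$ is arbitrary, $x_n-\mathbb Ey_n$ converges strongly to a constant $c$. The same argument applies to $x_n'$, with the same $y$. This proves (2).

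By (3.6),
$$\big[x(\cdot,k)-(\varphi+c)\circ\xi_k\big]\le\|F-\varphi\|_{L^2(\nu)},$$
and the right side can be made arbitrarily small. The inequality persists when $\varphi+c$ is replaced by $\psi=P_B\circ(\varphi+c)$.

Compute the continuous functions $\psi^{(i)}$ on $\Xi$ by (2.3). By nonexpansiveness, $\psi^{(i)}\circ\xi_k$ and $w_i(\cdot,\psi^{(i)})\circ\xi_k$ approximate $x_{(k-1)N+i}$ and $u_{(k-1)N+i}$ with the same bound. Now (3.2) and Remark 2.1 give (1). ∎

**Remark 3.1** If $\Omega\neq\emptyset$, any point of $\Omega$ gives a constant sequence $x_n'$ with $\lambda_n'=0$. Under the hypotheses of Theorem 3.1, the sequence $\{x_n\}$ itself then converges strongly, without the semicompactness assumed in [1, Theorem 3.2].

Strong monotonicity makes the iteration forget its past, and then the $R_i$ can be arbitrary.

**Theorem 3.2** *Let the data be local, let $\Gamma$ be virtually nilpotent, and assume* (i) *and* (ii)*. Suppose that for some $\delta>0$,*
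$$\langle a_\omega s-a_\omega t,s-t\rangle\ge\delta|s-t|^2\qquad\text{for all }\omega,s,t.$$
*Then conclusion* (1) *of Theorem* 3.1 *holds, and the limits do not depend on $x_1$. Neither* (iii) *nor summability of $h_k-1$ is required.*

**Proof** We have
$$|(I-r_ia_\omega)s-(I-r_ia_\omega)t|^2\le\big(1-r_i(2-r_i/\alpha)\delta\big)|s-t|^2.$$
Since $h_k\to1$, all sufficiently late steps of (1.1), taken without the hybrid term, have Lipschitz constant at most some $\theta<1$. The hybrid terms tend to $0$, so the difference of any two runs tends to $0$.

Fix $b\in B$ and $L\ge1$. Let $z_n$ be the result of applying the unperturbed steps $n-LN,\dots,n-1$ to the constant function $b$. Then $\limsup_n\|x_n-z_n\|\le\theta^{LN}\operatorname{diam}B$. By Remark 2.1, it suffices to treat $z_{kN+i}$ and $w_i(\cdot,z_{kN+i})$.

The tuples $\mathbf R_k=(R_1^k,\dots,R_N^k)$ have compact closure for uniform convergence. Each of the two functions to be treated, evaluated at $\omega$, is a fixed continuous function of $\mathbf R_{k-L}$ and of finitely many values $w(\gamma_j(k)\omega)$, where the $\gamma_j$ are word sequences. By the Stone–Weierstrass theorem, it suffices to consider
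$$\chi(\mathbf R_{k-L})\prod_j\psi_j\circ\gamma_j(k),$$
with $\chi$ continuous and $\psi_j\in L^\infty(X)$.

Since $\|\mathbf R_{k+j}-\mathbf R_{l+j}\|_\infty\le\|\mathbf R_k-\mathbf R_l\|_\infty$, the translates of $\{\chi(\mathbf R_k)\}$ are relatively compact in $\ell^\infty$. Such a sequence is the sum of a null sequence and a uniform limit of trigonometric polynomials [17]. Finally, a weight $\zeta^k$ with $|\zeta|=1$ is covered by Lemma 2.3, applied to the product of $X$ with the circle rotated by $\zeta$. ∎

**Theorem 3.3** *For a finitely generated solvable group $\Delta$, the following are equivalent.*

(1) *$\Delta$ is virtually nilpotent.*

(2) *For every probability-preserving action of $\Delta$, all local data with $S_i\in\Delta$ and $R_i=I$, and all parameters satisfying* (i) *and* (ii)*, the means $\frac1m\sum_{k=1}^mx_{kN+1}$ converge weakly.*

**Proof** Theorem 3.1 shows that (1) implies (2). If (1) fails, take $U,V,E$ from Lemma 2.5 and put $b=1_E$. Choose
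$$N=2,\quad B=[0,1],\quad S_1=U^{-1},\quad S_2=V,\quad G=0,\quad Ax=x-b,$$
with $r_n=1-\varepsilon$, $\alpha_n=\varepsilon^2$ and $\lambda_n=0$. Then $u_n=\varepsilon x_n+(1-\varepsilon)b$. Uniformly in $k$,
$$x_{2k}=T_1^kb+O(\varepsilon),\qquad x_{2k+1}=(1-\varepsilon)T_2^kb+\varepsilon T_2^kT_1^kb+O(\varepsilon^2).$$
The means of $\langle T_2^kb,b\rangle$ converge by the mean ergodic theorem. The upper and lower limits of the means of $\langle T_2^kT_1^kb,b\rangle=\mathbb P(U^kE\cap V^kE)$ differ by some $\delta>0$. For $\langle x_{2k+1},b\rangle$ they therefore differ by at least $\varepsilon\delta-O(\varepsilon^2)$, which is positive for small $\varepsilon$. ∎

In the next two examples, $N=1$, $G=0$, $r_n=1$, $\alpha_n=1/2$ and $\lambda_n=0$.

**Example 3.1** *Summability in* (iii) *cannot be replaced by uniform convergence, even in the plane.*

Let $X$ be a point and $B=[-1,1]\times[0,1]$. Define
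$$R(s,t)=\big(s,\,t(1+t^8)^{-1/8}\big),\qquad p(s,t)=\tfrac12t^2-t+\varepsilon t^4(s-\sin\log t)^2,$$
with $p(s,0)=0$. The mapping $R$ is nonexpansive, and $R^n(s,t)=(s,t(1+nt^8)^{-1/8})$ converges uniformly to the projection onto $[-1,1]\times\{0\}$.

We have $p_{ss}=2\varepsilon t^4$, $p_{st}=O(\varepsilon t^3)$ and $p_{tt}=1+O(\varepsilon t^2)$. For small $\varepsilon>0$ the Hessian lies between $0$ and $\frac32I$. So $A=\nabla p$ is $\frac23$-inverse-strongly monotone on $B$, and it extends to the plane with this property by Kirszbraun's theorem.

Write $x_n=(s_n,t_n)$. The second coordinate of $u_n=P_B(x_n-Ax_n)$ lies in $[\frac12,1]$, so $t_n\sim n^{-1/8}$. Moreover,
$$s_{n+1}=s_n-\varepsilon t_n^4(s_n-\sin\log t_n).$$
Thus $e_n=s_n+\sin(\frac18\log n)$ satisfies $e_{n+1}=(1-\varepsilon t_n^4)e_n+o(t_n^4)$. Since $\sum t_n^4=\infty$, we get $e_n\to0$. The Cesàro means of $\sin(\frac18\log n)$ diverge, and hence so do those of $x_n$.

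**Example 3.2** *Locality of $A$ cannot be dropped from Theorem* 3.1 *or* 3.2.

We adapt the usual shift counterexample for entangled averages (cf. [6]). Let $X=\{-1,1\}^{\mathbb Z}$ with the fair product measure, $B=[-1,1]$ and $e_j(\omega)=\omega_j$. Let $T$ be the shift operator, with $Te_j=e_{j+1}$.

Choose signs $\epsilon_j$ whose Cesàro means diverge. Let $J$ be composition with the involution $\omega\mapsto(\epsilon_{|j|}\omega_{-j})_j$. For $0<t\le\frac12$, the operator $Ax=x-tJx-\frac12e_0$ is strongly monotone and $\frac23$-inverse-strongly monotone, and $u_n=tJx_n+\frac12e_0$.

Starting from $x_1=0$, we get $x_n=p_n+tq_n+O(t^2)$ uniformly in $n$, where $p_1=q_1=0$ and
$$p_{n+1}=\tfrac12p_n+\tfrac14e_n,\qquad q_{n+1}=\tfrac12q_n+\tfrac12T^nJp_n.$$
Here $\langle p_n,e_1\rangle\to0$ and $\langle T^nJp_n,e_1\rangle=\epsilon_{n-1}/4$ for $n\ge2$. So the means of $\langle q_n,e_1\rangle$ differ by $o(1)$ from those of $\epsilon_n/4$. For small $t$, the means of $x_n$ have no weak limit.

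**Remark 3.2** The case $N=1$ of Theorem 3.1 already contains the Host–Kra convergence theorem, which explains why multiple ergodic theory enters its proof. Take $B=[-1,1]^d$, $R_1=I$, $G=0$, $r_n=1$, $\lambda_n=0$, measurable functions $|\psi_j|\le\frac12$, and
$$a_\omega(s)=s-\big(\psi_1(\omega)s_2,\dots,\psi_{d-1}(\omega)s_d,\psi_d(\omega)\big).$$
For $\alpha_n=0$ and $n\ge d$, the first coordinate of $x_{n+1}$ is
$$\prod_{j=1}^d\psi_j\circ S_1^{\,jn-j(j-1)/2}.$$
Taking $\alpha_n=\varepsilon$ changes the iterates by $O(\varepsilon)$, uniformly in $n$. By Theorem 3.1 and Remark 2.1, the means of these products converge in $L^2$.
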